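# Bayesian neural networks with as many data as neurons: a renormalized Gaussian process and its breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-width corrections to Bayesian inference grow with the ratio of sample size to width, which is rarely small. We treat this ratio nonperturbatively for deep networks with odd activations such as tanh, high-dimensional Gaussian inputs, and arbitrary target functions. Below a threshold, the evidence and the predictive distribution are exactly those of a Gaussian process whose kernel carries one self-consistent factor per hidden layer. For one hidden layer this proves the kernel-renormalization formula of the physics literature. For deeper networks the kernel changes shape, which makes the regularizing effect of finite width explicit. At every ratio the formula bounds the evidence from below, and with one hidden layer it can fail only through a condensation of weights. At large ratios it does fail, and the network learns a nonlinear feature. The lazy and feature-learning regimes are thus separated by a phase transition.

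## I. Overture

A weak interaction stops being a small correction once many particles share it. Summing its effects to all orders can end in two ways. In a Fermi liquid the free theory survives with renormalized parameters. In a superconductor it gives way to a condensate.

The free theory of neural networks is the Gaussian process found at infinite width [1]. Yaida [2] computed the first correction in the inverse width $1/n$, both to the prior and to the posterior mean. The latter correction contains sums over the $N$ training samples, so its natural size is $N/n$. The same work observed numerically that finite width can regularize, and ended with the hope of describing the passage from lazy learning to feature learning.

Here we keep $N/n$ fixed and show that both endings occur. We integrate out the layers from the output down to the input. Below a threshold each layer leaves behind a single running coupling, and the resulting theory can be solved exactly. With enough data the posterior abandons that theory.

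Section II states the results. Section III sets up the flow, and Section IV pauses for its consequences. Section V turns the evidence into predictions, and Section VI lists what remains open. The longer proofs are in the appendices.

## II. Infinity, with the data in tow

### A. Networks, data, and evidence

Consider a multilayer perceptron of depth $L\ge2$ with one output and no biases:
$$z^{(1)}=\sqrt{\tfrac{C_W}{n_0}}\,W^{(1)}x,\qquad z^{(\ell+1)}=\sqrt{\tfrac{C_W}{n_\ell}}\,W^{(\ell+1)}\sigma(z^{(\ell)}),\qquad f=z^{(L)}\in\mathbb R .$$
Under the prior all weights are independent standard Gaussians. The activation $\sigma$ is odd and $C^3$, with its first three derivatives bounded. Examples are tanh, erf, and sine.

The data $(x_\alpha,y_\alpha)_{\alpha\le N}$ are independent copies of a pair
$$x\sim\mathcal N(0,\Sigma),\quad \operatorname{tr}\Sigma=n_0,\qquad y=y^\circ+\tau\eta .$$
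Here $\tau>0$ is fixed and $\eta$ is a standard Gaussian independent of $(x,y^\circ)$. The dependence of $y^\circ$ on $x$ is arbitrary and may change with $n$, provided that $\mathbb E y^4$ stays bounded. We also write $y\in\mathbb R^N$ for the vector of labels and $X$ for the $N\times n_0$ matrix of inputs.

We send $n\to\infty$. The hidden ratios $n_\ell/n$ tend to positive constants, and
$$N/n\to\gamma>0,\qquad \|\Sigma\|,\ N/n_0,\ N/n\ \le\Lambda .$$
We call $\gamma$ the *load*. Inference uses a Gaussian likelihood of fixed variance $\delta^2>0$, with evidence
$$Z=\mathbb E_W\exp\Big(-\frac1{2\delta^2}\sum_{\alpha}\big(f(x_\alpha)-y_\alpha\big)^2\Big).$$
For a fresh input $x$, let $\bar f(x)$ be the posterior mean of $f(x)$. Let $p(\cdot|x)$ be the predictive density, that is, the posterior law of $f(x)$ convolved with $\mathcal N(0,\delta^2)$.

### B. Two phases

Write $\langle\cdot\rangle_k$ for an average over $\mathcal N(0,k)$, and set
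$$k_1=C_W,\quad k_{\ell+1}=C_W\langle\sigma^2\rangle_{k_\ell},\quad \chi_\ell=C_W\langle\sigma'\rangle_{k_\ell}^2,\quad \nu_\ell=k_{\ell+1}-\chi_\ell k_\ell\ge0 .$$
Given couplings $q=(q_1,\dots,q_{L-1})\in(0,\infty)^{L-1}$, start from $K_q^{(1)}=K^{(1)}=C_WXX^{\top}/n_0$ and run
$$K_q^{(\ell+1)}=q_\ell\big(\chi_\ell K_q^{(\ell)}+\nu_\ell I\big),\qquad K_q\equiv K_q^{(L)} .\tag{FLOW}$$
The couplings are selected by the action
$$\mathcal S(q)=\sum_{\ell=1}^{L-1}\frac{n_\ell}2\,(q_\ell-1-\log q_\ell)+\frac12\log\det\Big(I+\frac{K_q}{\delta^2}\Big)+\frac12\,y^\top(K_q+\delta^2)^{-1}y.\tag{ACT}$$
Running (FLOW) with a fresh input appended defines Gaussian-process regression with kernel $K_q$. Let $p_q(\cdot|x)$ be its predictive density and $m_q(x)$ its mean, which is linear in $x$.

Below, $o_P$ refers to convergence in probability over the training data.

**Theorem 1 (the lazy phase).** *There is $\varepsilon_0>0$, depending only on $\sigma,L,C_W,\delta,\Lambda$ and the hidden ratios, with the following property. If*
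$$\gamma\,\limsup\mathbb Ey^2<\varepsilon_0,$$
*then with probability tending to one $\mathcal S$ has a unique minimizer $q_\star$, and*
$$\log Z=-\mathcal S(q_\star)+o_P(n),$$
$$\mathbb E_x\big\|p(\cdot|x)-p_{q_\star}(\cdot|x)\big\|_{L^1}=o_P(1),\qquad \mathbb E_x\big(\bar f(x)-m_{q_\star}(x)\big)^2=o_P(1).$$

The hypothesis covers labels of any size at small load, and any load when the labels are small. No expansion in $\gamma$ is made.

**Theorem 2 (every load).** *Drop the smallness hypothesis.*

*(i) At every depth, $\log Z\ge-\min\mathcal S-o_P(n)$.*

*(ii) Let $L=2$, with output weights $a_j$. Suppose that for some $c>0$ we have $\log Z\ge-\min\mathcal S+cn$ with probability tending to one. Then there is $\varepsilon>0$ such that, for every fixed $D$, the event*
$$\sum_j a_j^2\,\mathbf 1\{|a_j|>D\}>\varepsilon n$$
*has posterior probability $1-o_P(1)$.*

In (ii), a vanishing fraction of the neurons carries a finite fraction of the squared output weight. This is the condensate.

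**Theorem 3 (the feature-learning phase).** *Let $\Sigma=I$, let $n_0/n$ have a positive limit, and let $\tau<\delta$. Take $y^\circ=f_\star(x)=\sigma\circ\cdots\circ\sigma(e\cdot x)$, with $L-1$ copies of $\sigma$ and a unit vector $e$. Assume that the $L^2$ distance $\omega$ from $f_\star$ to the linear functions is positive, as it is for tanh. There are $c,C,\gamma_1>0$ such that for each $\gamma\ge\gamma_1$, with probability tending to one,*
$$\mathbb E_x(\bar f-f_\star)^2\le C\,\frac{(\log\gamma)^{L+1/2}}{\sqrt\gamma},\qquad \log Z\ge-\min\mathcal S+cN .$$

For this target, take as order parameter the $L^2$ distance from $\bar f$ to the linear functions. By Theorem 1 its limit is *exactly zero* on a whole interval of loads. By Theorem 3 it exceeds $\omega/2$ at all large loads. It therefore cannot converge to an analytic function of $\gamma$, so there is a phase transition.

### C. Related work

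Expansions at fixed $N$ were developed in [2,3]. Deep *linear* networks have been solved at fixed $N/n$ [4,5]. For nonlinear networks, Li and Sompolinsky [4] proposed an overall rescaling of the kernel. Pacelli et al. [6] derived an effective action under a Gaussian-equivalence assumption, and for $L=2$ it coincides with (ACT) on our data. Extensions to deeper networks rest on further ansätze [6,7], or on activations shaped to be nearly linear [8].

The closest rigorous results are those of Camilli, Tieplova, Bergamin, and Barbier [9], following a conjecture of Cui, Krzakala, and Zdeborová [10]. They reduce a deep network, layer by layer, to a noisy linear model, and we borrow that strategy. They need no smallness condition, but their labels are generated by a teacher drawn from the prior. A posterior sample is then distributed like a prior sample, so the couplings stay at $q=1$. Renormalization and its breakdown appear only for other targets.

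Gaussian equivalence for *frozen* hidden weights is well established, notably by Lindeberg's method [11]. Our hidden weights are reweighted by a likelihood of size $e^{-\Theta(n)}$. Equivalence is thus needed at the scale of large deviations, where Theorem 3 shows that it can be false.

The proof of Theorem 3 is a classical prior-mass argument [12], applied to a narrow teacher as in [13]. Transitions to feature learning and sparse codes have been predicted by physics methods in other scalings [14].

## III. Flow from the top down

### A. A floor under the evidence

Call the data *regular* if

- $\|K^{(1)}\|\le C$;
- all entries of $K^{(1)}-k_1I$ are at most $n^{-1/4}$ in absolute value;
- $|y|^2\le Yn$.

We take $Y=\varepsilon_0\le1$ for Theorem 1 and $Y$ a large constant for Theorem 2. Standard Gaussian bounds and Chebyshev's inequality show that the data are regular with probability tending to one.

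Constants $c,C$ depend only on the parameters listed in Theorem 1 and on $\max(Y,1)$. Constants $C'$ may also depend on $\gamma$ and the bound on $\mathbb Ey^4$.

In every model below, the outputs have bounded second moments under the prior. By Jensen's inequality, every partition function below therefore satisfies, on regular data,
$$\text{partition function}\ \ge e^{-M_0n}\tag{FLOOR}$$
for a constant $M_0$. Likelihoods are at most one. With $M=M_0+1$, events of prior probability $O(e^{-Mn})$ can thus be discarded.

### B. Peeling off a layer

Regard a neuron as the vector in $\mathbb R^N$ of its values on the training inputs. Given the lower layers, the preactivations $z_j$ in layer $\ell$ are independent $\mathcal N(0,K^{(\ell)})$ vectors, and
$$K^{(\ell+1)}=\frac{C_W}{n_\ell}\sum_jh_jh_j^\top,\qquad h_j=\sigma(z_j).$$
The basic move replaces a neuron by its *linear double*:
$$\sigma(z_j)\ \longrightarrow\ \langle\sigma'\rangle_{k_\ell}\,z_j+\sqrt{\nu_\ell/C_W}\;\xi_j ,\tag{SWAP}$$
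where $\xi_j\sim\mathcal N(0,I_N)$ is new prior randomness.

Let the $q_\ell$ be independent, with $n_\ell q_\ell$ chi-squared with $n_\ell$ degrees of freedom. Put
$$A_L=1,\quad B_L=0,\qquad A_\ell=A_{\ell+1}q_\ell\chi_\ell,\quad B_\ell=B_{\ell+1}+A_{\ell+1}q_\ell\nu_\ell .$$
Let $\mathsf M_\ell$ be the model with output $\sqrt{A_\ell}\,z^{(\ell)}_1+\sqrt{B_\ell}\,\zeta$, where $\zeta\sim\mathcal N(0,I_N)$ is independent of everything else. Then $\mathsf M_L$ is the network. We call $\mathsf M_1$ the *linear model*. Given $q$, it is Gaussian with covariance $A_1K^{(1)}+B_1I=K_q$.

In $\mathsf M_{\ell+1}$ write $z_1^{(\ell+1)}=\sqrt{C_W/n_\ell}\sum_ja_jh_j$, and call $a$ the *readout*. Apply (SWAP) to all of layer $\ell$. Given $a$ and $K^{(\ell)}$, this sum becomes Gaussian with covariance
$$\frac{|a|^2}{n_\ell}\big(\chi_\ell K^{(\ell)}+\nu_\ell I\big).$$
The swapped model is therefore exactly $\mathsf M_\ell$, with $q_\ell=|a|^2/n_\ell$. In this way $O(n)$ swaps lead along the chain
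$$\text{net}=\mathsf M_L\to\mathsf M_{L-1}\to\cdots\to\mathsf M_1=\text{lin}.\tag{PEEL}$$

### C. The master comparison

To reach predictions we need two coupled replicas. Let $f_1,f_2$ be independent prior outputs of types $\mathsf a,\mathsf b\in\{\text{net},\text{lin}\}$, with residuals $r_i=f_i-y$. For $|\lambda|\le\frac12$ put
$$U_\lambda=\frac{|r_1|^2+|r_2|^2+2\lambda\,r_1\cdot r_2}{2\delta^2},\qquad Z_{\mathsf{ab}}(\lambda)=\mathbb E\,e^{-U_\lambda}.$$
Write $\mathbf y=(y,y)$ and $P=\delta^{-2}\begin{pmatrix}1&\lambda\\ \lambda&1\end{pmatrix}\otimes I_N$. If $(f_1,f_2)\sim\mathcal N(0,\mathbf K)$, the Gaussian integral of $e^{-U_\lambda}$ is
$$w_\lambda(\mathbf K)=\det(I+P\mathbf K)^{-1/2}\,e^{-\mathbf y^\top R\,\mathbf y/2},\qquad R=(P^{-1}+\mathbf K)^{-1}.\tag{W}$$

**Proposition 4.** *Under the hypothesis of Theorem 1, for all types and each fixed $\lambda$,*
$$\log Z_{\mathsf{ab}}(\lambda)=\log Z_{\rm lin,lin}(\lambda)+o_P(n).$$

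Appendix B proves this by showing that each swap costs $o(1)$.

The linear model is easy to solve. Put $u_\ell=\log q_\ell$. The chi-squared density shows that its evidence is $Z_{\rm lin}=e^{O(\log n)}\int e^{-\mathcal S}du$. All terms of $\mathcal S$ are nonnegative, and $\mathcal S\le Cn$ at $u=0$. Hence there is a fixed box in $u$ that contains every minimizer in its interior and whose complement can be discarded. On this box $\mathcal S$ is $Cn$-Lipschitz, so at every load
$$\log Z_{\rm lin}=-\min\mathcal S+O(\log n).\tag{LAP}$$

Now examine the three terms of (ACT) on the box, as functions of $u$.

- The first has Hessian at least $cn$.
- The second is convex. In the eigenbasis of $K^{(1)}$ it is a sum of logarithms of sums of exponentials of linear functions.
- The third has Hessian of norm at most $C|y|^2\le C\varepsilon_0n$.

For small $\varepsilon_0$ the minimizer is therefore unique, and on the box
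$$\mathcal S(q)\ge\mathcal S(q_\star)+cn\,|u-u_\star|^2.\tag{CVX}$$
Since $Z_{\rm net,net}(0)=Z^2$, Proposition 4 and (LAP) give the evidence formula in Theorem 1.

## IV. Interlude: what finite width does to a prediction

In this section $\sigma$ is nonlinear and every $\chi_\ell$ is positive, as for tanh.

### A. Self-consistency

Put $\partial_\ell K=\partial K_q/\partial u_\ell$ and $t=(K_q+\delta^2)^{-1}y$. The minimizer satisfies
$$q_\ell=1+\frac1{n_\ell}\Big[t^\top(\partial_\ell K)\,t-\operatorname{tr}\big((K_q+\delta^2)^{-1}\partial_\ell K\big)\Big].\tag{GAP}$$
One iteration from $q=1$ corrects the mean by a term cubic in the labels and a term linear in them. This is the structure of Yaida's first-order formula. The solution of (GAP) accounts for all orders in $N/n$.

### B. Regularization

The predictor is ridge regression, $m_q(x)=x^\top X^\top(XX^\top+n_0\varrho I)^{-1}y$, with
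$$C_W\varrho=\frac{\delta^2}{\prod_\ell q_\ell\chi_\ell}+\sum_{\ell=1}^{L-1}\frac{\nu_\ell}{\chi_\ell\prod_{\ell'<\ell}q_{\ell'}\chi_{\ell'}} .\tag{RIDGE}$$
The ridge decreases in every $q_\ell$. On the box, $cI\le\partial_\ell K\le CI$, so the bracket in (GAP) lies between $c|y|^2-CN$ and $C|y|^2-cN$. Within the lazy phase, finite width therefore *strengthens* regularization for small labels and *weakens* it for large ones. In both cases the shift survives as $n\to\infty$.

The sum in (RIDGE) equals $B_1/A_1$. It does not depend on $q$ when $L=2$, but it depends on $q_1$ when $L\ge3$. From two hidden layers on, $K_q$ is thus not an overall rescaling of the infinite-width kernel.

### C. Narrow beats wide

Take the data of Theorem 3 with $N/n_0$ large and fixed. A network of width $n=n_0$ has squared error far below $\omega^2$. By Theorem 1, a network whose width is a sufficiently large multiple of $N$ has squared error at least $\omega^2-o_P(1)$ on the same data. Performance is strictly better at the smaller width.

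## V. From evidence to predictions

We now finish the proof of Theorem 1.

### A. Fitted values

Let $\bar r_{\rm net}$ and $\bar r_{\rm lin}$ be the posterior mean residuals on the training set, and put $r_q=-\delta^2(K_q+\delta^2)^{-1}y$.

On the box, $\log w_\lambda(K_q\oplus K_{q'})$ has second derivatives $O(n)$ in $(\lambda,u,u')$. Its $\lambda$-derivative at zero is $-r_q\cdot r_{q'}/\delta^2$. Hence
$$\log\frac{w_\lambda}{w_0}\le-\frac{\lambda|r_{q_\star}|^2}{\delta^2}+Cn|\lambda|\big(|\lambda|+|u-u_\star|+|u'-u_\star|\big).$$
Integrating with the help of (CVX) gives
$$\log Z_{\rm lin,lin}(\lambda)\le-2\mathcal S(q_\star)-\lambda|r_{q_\star}|^2/\delta^2+Cn\lambda^2+O(\log n).$$
For any two types, Jensen's inequality gives
$$\log Z_{\mathsf{ab}}(\lambda)\ge\log Z_{\mathsf{ab}}(0)-\lambda\,\bar r_{\mathsf a}\cdot\bar r_{\mathsf b}/\delta^2 .$$
Combining these with Proposition 4 and (LAP), we find
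$$\lambda\big(|r_{q_\star}|^2-\bar r_{\mathsf a}\cdot\bar r_{\mathsf b}\big)\le Cn\lambda^2+o_P(n).$$
Use both signs of $\lambda$ and then let $\lambda\to0$. All three inner products equal $|r_{q_\star}|^2+o_P(n)$, so
$$|\bar r_{\rm net}-\bar r_{\rm lin}|^2=o_P(n).\tag{FIT}$$

### B. A fresh input

Append a fresh pair $(x,\tilde y)$ to the data and apply (FIT) with $N+1$ samples. By exchangeability, the last coordinates of the two residual vectors differ by $o(1)$ in probability.

As a function of $\tilde y$, the enlarged evidence is proportional to the predictive density. The last coordinate of $\bar r_{\rm net}$ is therefore $\delta^2(\log p)'(\tilde y|x)$, which is Tweedie's formula [15]. The same holds for the linear model and its predictive density $p_{\rm lin}$. Thus
$$(\log p)'(\tilde y|x)-(\log p_{\rm lin})'(\tilde y|x)\to0\quad\text{in probability}.$$

The density $p_{\rm lin}$ is the posterior mixture of the $p_q$, and by (CVX) this mixture concentrates at $q_\star$. Each $p_q$ is Gaussian with variance at least $\delta^2$. On the box this variance is bounded and Lipschitz in $u$ whenever the enlarged data are regular. Also $m_q(x)=\beta_q\cdot x$, where
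$$|\beta_q|+|\partial_u\beta_q|\le C|y|/\sqrt{n_0}\le C'.$$
It follows that $p_{\rm lin}-p_{q_\star}\to0$ in probability in the $C^1$ norm, and that the $p_{q_\star}$ are tight. So the function
$$G=(\log p)'-(\log p_{q_\star})'$$
satisfies $G(\tilde y)\to0$ in probability.

Now $\tilde y=y^\circ+\tau\eta$, where $y^\circ$ is tight and $\eta$ is independent of $(G,y^\circ)$. Hence $\int_J\min(|G|,1)\to0$ in probability for every bounded interval $J$. Since $p$ is a convolution with $\mathcal N(0,\delta^2)$, we have $(\log p)''\ge-\delta^{-2}$, and so $G'\ge-\delta^{-2}$. This one-sided bound upgrades convergence in measure to locally uniform convergence. Thus $p/p_{q_\star}$ is asymptotically constant on bounded intervals.

It remains to control the tails. If $\|W^{(\ell)}\|\le C(\sqrt n+\sqrt{n_{\ell-1}})$ for all $\ell$, then $f$ is odd and $C'$-Lipschitz, so $\mathbb E_xf^4\le C'$. For large $C$, the complementary event has prior probability at most $e^{-2Mn}$. Its contribution is negligible by Cauchy–Schwarz, the boundedness of prior moments, and (FLOOR). Hence on regular data
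$$\mathbb E_x\int s^4\,\big(p+p_{q_\star}\big)(s|x)\,ds\le C'.$$
Both densities are tight, so the limiting constant ratio is one and $\|p-p_{q_\star}\|_{L^1}\to0$. Finally, Hölder's inequality gives
$$|\bar f-m_{q_\star}|\le\|p-p_{q_\star}\|_{L^1}^{3/4}\Big(\int s^4(p+p_{q_\star})\Big)^{1/4},$$
and the convergence of the means in $L^2$ follows. ∎

## VI. Wishes

We have computed Bayesian inference in deep nonlinear networks to all orders in $N/n$ below a threshold, and shown that a different phase takes over at large load. The constant $\varepsilon_0$ is not sharp. The location and order of the transition remain open, and Theorem 2 suggests that they are governed by the free energy of the condensed neurons.

Our proof uses $\delta>0$, and it uses kernels with bounded spectrum. Biases, ReLU activations, and clustered data all create eigenvalues of order $N$. We expect these to require further running couplings, and it would be valuable to find their flow.

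## Appendix A: A Gaussian toolbox

Let $g$ be a standard Gaussian vector. The first three facts are standard [16].

**(T1)** If $F$ is $\kappa$-Lipschitz and centered, then $\mathbb Ee^{sF(g)}\le e^{s^2\kappa^2/2}$. Hence $\mathbb EF^4\le C\kappa^4$, and $\mathbb Ee^{F^2}\le\sqrt2$ when $\kappa^2\le\frac14$. Odd functions are centered. For any smooth $F$, we have $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.

**(T2)** If $\mathbb P(g\in\mathcal A)\ge\frac12$, then $\mathbb P(\operatorname{dist}(g,\mathcal A)>s)\le e^{-s^2/2}$.

**(T3)** Consider an $N\times m$ matrix whose columns are independent, centered, and sub-Gaussian with norm at most $\kappa$. Its operator norm is at most $C\kappa(\sqrt N+\sqrt m+s)$ with probability at least $1-2e^{-s^2}$.

**(T4)** (Chatterjee [17].) For $F\in C^2$, the total variation distance from $F(g)$ to the Gaussian with the same mean and variance is at most
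$$2\sqrt5\,(\mathbb E|\nabla F|^4)^{1/4}(\mathbb E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F .$$

**(T5)** If $z,z'$ are centered and jointly Gaussian with covariance $s$, then
$$\big|\mathbb E\sigma(z)\sigma(z')-s\,\mathbb E\sigma'(z)\,\mathbb E\sigma'(z')\big|\le C|s|^3.$$
Indeed, Gaussian integration by parts shows that the $k$th derivative of $\mathbb E\sigma(z)\sigma(z')$ in $s$ is $\mathbb E\sigma^{(k)}(z)\sigma^{(k)}(z')$. At $s=0$ this vanishes for $k=0,2$ by oddness. Taylor's theorem gives the bound.

## Appendix B: One neuron at a time

We prove Proposition 4. All $o(\cdot)$ terms are uniform over regular data and over the neuron being swapped.

### 1. The kernels stay tame

For a kernel $K$ in layer $\ell$, define the defects
$$d_\alpha=|K_{\alpha\alpha}-k_\ell|+\sum_{\beta\ne\alpha}|K_{\alpha\beta}|^3 .$$

**Lemma 5.** *On regular data, with prior probability at least $1-e^{-Mn}$, every $K^{(\ell)}$ satisfies*
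$$\|K^{(\ell)}\|\le C,\qquad \max_\alpha d_\alpha\le C,\qquad\sum_\alpha d_\alpha=o(n).\tag{TAME}$$

*Proof.* Let $\mathcal A$ be the set of weights for which

- $\|W^{(\ell)}\|\le C\sqrt n$ for $\ell\ge2$;
- $\|K^{(\ell)}\|\le C$ for all $\ell$;
- all entries of $K^{(\ell)}-k_\ell I$ are at most $\epsilon_n$ in absolute value, for all $\ell$.

For a suitable $\epsilon_n\to0$, this set has probability tending to one. To see this, induct on $\ell$. The vectors $h_j$ are centered and sub-Gaussian by (T1), so (T3) bounds $\|K^{(\ell+1)}\|$. By Bernstein's inequality, every entry of $K^{(\ell+1)}$ is within $C\sqrt{\log n/n}$ of its conditional mean. That mean depends continuously on the corresponding block of $K^{(\ell)}$, and the map sends $k_\ell I$ to $k_{\ell+1}I$.

By (T2), outside probability $e^{-Mn}$ the weights $W$ lie within Euclidean distance $C\sqrt n$ of some $W_0\in\mathcal A$. In particular $\|W^{(\ell)}\|\le C\sqrt n$ for $\ell\ge2$. Let $H^{(\ell)}$ and $H_0^{(\ell)}$ be the two activation matrices, with $H^{(0)}=H^{(0)}_0=X$. Then
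$$\|H^{(\ell)}-H_0^{(\ell)}\|_F\le C\|K_0^{(\ell)}\|^{1/2}\|W^{(\ell)}-W_0^{(\ell)}\|_F+C\|H^{(\ell-1)}-H_0^{(\ell-1)}\|_F .$$
By induction this is at most $C\sqrt n$, and so $\|K^{(\ell)}-K_0^{(\ell)}\|_F\le C$. This bounds the operator norm, and hence each $d_\alpha$. Finally,
$$\sum_\alpha d_\alpha\le N\epsilon_n+C\sqrt N+4\epsilon_n\|K_0^{(\ell)}\|_F^2+C=o(n).\qquad∎$$

### 2. A neuron and its double look alike

**Lemma 6.** *Take a sequence of kernels $K$ satisfying (TAME), matrices $0\le Q\le CI$, and vectors $b\in\mathbb R^N$ with $|b|$ and $n\|b\|_4^4$ bounded. Let $h$ be either $\sigma(z)$ or its linear double, where $z\sim\mathcal N(0,K)$. Put $\Gamma=(\chi_\ell K+\nu_\ell I)/C_W$. In both cases $b\cdot h$ is asymptotically $\mathcal N(0,b^\top\Gamma b)$, and $(h^\top Qh-\operatorname{tr}Q\Gamma)/n\to0$ in probability.*

*Proof.* The double is Gaussian with covariance $\Gamma$. For the true neuron, write
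$$\mathbb Ehh^\top=FKF+E,\qquad F=\operatorname{diag}\langle\sigma'\rangle_{K_{\alpha\alpha}}.$$
Smoothness gives $|F_{\alpha\alpha}-\langle\sigma'\rangle_{k_\ell}|+|E_{\alpha\alpha}-\nu_\ell/C_W|\le Cd_\alpha$. By (T5), $\sum_{\beta\ne\alpha}|E_{\alpha\beta}|\le Cd_\alpha$. Consequently, for every vector $v$,
$$\big|v^\top(\mathbb Ehh^\top-\Gamma)v\big|\le C|v|\Big(\sum_\alpha v_\alpha^2d_\alpha\Big)^{1/2}.\tag{COV}$$
For $v=b$, the last sum is at most $\|b\|_4^2(\sum d_\alpha^2)^{1/2}=o(1)$. So the variances of $b\cdot h$ agree asymptotically.

Write $z=K^{1/2}g$. The function $b\cdot\sigma(K^{1/2}g)$ is centered and has bounded gradient. Its Hessian has norm at most $C\|b\|_\infty\to0$. By (T4) it is asymptotically Gaussian; when the variance tends to zero there is nothing to prove.

Summing (COV) over the columns of $Q^{1/2}$ and using Cauchy–Schwarz gives
$$|\mathbb Eh^\top Qh-\operatorname{tr}Q\Gamma|\le C(\operatorname{tr}Q)^{1/2}\Big(\sum_\alpha Q_{\alpha\alpha}d_\alpha\Big)^{1/2}=o(n).$$
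For either kind of neuron, the variance bound in (T1) gives $\operatorname{Var}(h^\top Qh)\le C\,\mathbb E|h|^2=O(n)$. ∎

### 3. No sample dominates

We run (PEEL) on one replica and then on the other. Suppose that the next swap concerns neuron $j$ in layer $\ell$ of the first replica. Deleting this neuron gives the *cavity model*.

Call its variables *hidden*, except for the readouts and the vectors $\zeta$. In $\mathsf M_1$, the readout is the weight vector acting on the input. Given the hidden variables, $(f_1,f_2)$ is Gaussian with some covariance $\mathbf K$. Define $R$ by (W) and put $t=R\mathbf y$. Then
$$0\le R\le P\le CI,\qquad |t|^2\le C|y|^2.$$

Let $\mathcal G$ be the event that all couplings are at most $C$ and all hidden weight matrices satisfy $\|W^{(k)}\|\le C(\sqrt n+\sqrt{n_{k-1}})$. For large $C$ its prior probability is at least $1-e^{-Mn}$. It involves neither the data nor the $\xi$'s. Let $\langle\cdot\rangle$ denote the posterior of the cavity model restricted to $\mathcal G$.

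**Lemma 7.** $\mathbb E_{\rm data}\langle\|t\|_4^4\rangle\le C'n$.

*Proof.* Write $U_\lambda=\sum_\alpha U_\alpha$. Each $U_\alpha$ is comparable to the squared norm of the pair of residuals at sample $\alpha$. The vector $t$ equals $-P$ times the posterior mean residual given the hidden variables. By Jensen's inequality it suffices to show $\mathbb E_{\rm data}\langle U_\alpha^2\rangle\le C'$.

Let $\langle\cdot\rangle_{-\alpha}$ omit the factor $e^{-U_\alpha}$. An increasing and a decreasing function of $U_\alpha$ are negatively correlated, so
$$\langle U_\alpha^2\rangle=\frac{\langle U_\alpha^2e^{-U_\alpha}\rangle_{-\alpha}}{\langle e^{-U_\alpha}\rangle_{-\alpha}}\le\langle U_\alpha^2\rangle_{-\alpha}.$$

Under $\mathbb E_{\rm data}\langle\cdot\rangle_{-\alpha}$, the input $x_\alpha$ and the $\alpha$th coordinates of the $\xi$'s and $\zeta$'s are Gaussian and independent of the weights and couplings. Consider a replica with readout $a\in\mathbb R^m$, and note that $m\ge n/C'$. Its output at sample $\alpha$ is an odd function of these Gaussian variables. On $\mathcal G$ its Lipschitz constant is at most $C'(1+|a|/\sqrt m)$. By (T1) its fourth moment is at most $C'(1+|a|^4/m^2)$.

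Given the hidden variables, the readouts and the $\zeta$'s form a standard Gaussian vector tilted by a nonnegative convex quadratic. Their covariance is therefore at most the identity. Comparing the energy at the mode with the energy at zero bounds their squared mean by $C|y|^2$. Thus
$$\langle|a|^4\rangle_{-\alpha}\le C(m^2+|y|^4).$$
The bound on $\mathbb Ey^4$ completes the proof. ∎

### 4. The swap

Restoring the neuron adds $vv^\top$ to $\mathbf K$, where $v=\sqrt{A_{\ell+1}C_W/n_\ell}\,(h,0)$. The rank-one update formulas give
$$\frac{w_\lambda(\mathbf K+vv^\top)}{w_\lambda(\mathbf K)}=\frac1{\sqrt{1+v^\top Rv}}\exp\frac{(t\cdot v)^2}{2(1+v^\top Rv)} .\tag{ONE}$$
Let $\Psi$ and $\Psi'$ be the prior averages of (ONE) over the true neuron and over its double, with the hidden variables held fixed. Let $\mathcal T$ be the event that $K^{(\ell)}$ of the first replica satisfies (TAME).

On $\mathcal G\cap\mathcal T$, the variable $t\cdot v$ is an odd function of a standard Gaussian vector. Its squared Lipschitz constant is at most $C|t|^2/n\le C\varepsilon_0$. **We choose $\varepsilon_0$ so that this is at most $\frac14$.** The square of (ONE) is at most $e^{(t\cdot v)^2}$, so by (T1) the ratio (ONE) is bounded in $L^2$. Jensen's inequality bounds its mean below by $(1+\mathbb Ev^\top Rv)^{-1/2}$. Hence
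$$c\le\Psi,\Psi'\le C\quad\text{on }\mathcal G\cap\mathcal T .$$

Fix $T$, and take any sequence of states in $\mathcal G\cap\mathcal T$ with $\|t\|_4^4\le Tn$. By Lemma 6, along subsequences the pair $(t\cdot v,\,v^\top Rv)$ has the same limit law for the neuron and for its double. The $L^2$ bound gives uniform integrability. So $\Psi-\Psi'\to0$ uniformly over such states.

The partition functions before and after the swap are $\mathbb E[w_\lambda\Psi]$ and $\mathbb E[w_\lambda\Psi']$. Both integrands are at most one, so the complement of $\mathcal G\cap\mathcal T$ contributes at most $2e^{-Mn}$ to each. By (FLOOR), on regular data,
$$\Big|\log\frac{\mathbb E[w_\lambda\Psi]}{\mathbb E[w_\lambda\Psi']}\Big|\le C\big\langle|\Psi-\Psi'|\,\mathbf 1_{\mathcal T}\big\rangle+Ce^{-n}\le o(1)+\frac{C\langle\|t\|_4^4\rangle}{Tn}.$$
Average over regular data and apply Lemma 7. Then let $n\to\infty$, followed by $T\to\infty$. Each swap changes the logarithm by $o(1)$ in mean, and there are $O(n)$ swaps. This proves Proposition 4. ∎

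## Appendix C: Beyond the lazy phase

### 1. Bounded readouts: proof of Theorem 2(i)

Use a single replica, with energy $U=|f-y|^2/2\delta^2$. Fix $D\ge1$ and condition the readout of $\mathsf M_{\ell+1}$ on $\|a\|_\infty\le D$. Its coordinates remain independent. We claim that swapping layer $\ell$ then costs $o_P(n)$ at every load.

Repeat Appendix B, now holding fixed the other readout weights and $\zeta$ as well as the hidden variables. Let $r$ be the residual without neuron $j$, and put $t=-r/\delta^2$. The factor (ONE) is replaced by
$$\exp\big(a_j\,t\cdot v-a_j^2|v|^2/2\delta^2\big).$$

States with $|r|^2>C_1n$ can be discarded when $C_1$ is large. For such a state, either the full residual has squared norm at least $C_1n/4$, or $D^2|v|^2\ge C_1n/4$. In the first case the likelihood is at most $e^{-Mn}$. On $\mathcal G\cap\mathcal T$, the second case has probability at most $e^{-cn^2/D^2}$ for large $n$.

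On the remaining states, (T1) bounds the second moment of the new factor by a constant depending on $D$, because $|a_j|\le D$. Jensen's inequality bounds its mean below. Lemma 7 holds with $|a|^2\le D^2n_\ell$ in place of the last step of its proof, and Lemma 6 applies as before. This proves the claim.

After the swaps, the law of the output depends on $a$ only through $q_\ell$. Therefore
$$\mathbb E_{\mathsf M_{\ell+1}}\big[e^{-U};\ \|a\|_\infty\le D\big]=e^{o_P(n)}\,\mathbb E_{\mathsf M_\ell}\big[e^{-U}\pi_D(q_\ell)\big],\tag{CUT}$$
where $\pi_D(q_\ell)=\mathbb P(\|a\|_\infty\le D\mid q_\ell)$.

We may discard $q_\ell>C$. Writing $a=\sqrt{n_\ell q_\ell}\,g/|g|$ gives
$$\pi_D(q_\ell)\ge\mathbb P\big(|g_1|\le D/\sqrt{2C}\big)^{n_\ell}-\mathbb P\big(|g|^2<n_\ell/2\big).$$
For large $D$ and $n$ this is at least $e^{-\epsilon(D)n}$, where $\epsilon(D)\to0$ as $D\to\infty$. So the evidence of $\mathsf M_{\ell+1}$ is at least $e^{-o_P(n)}$ times that of $\mathsf M_\ell$. Iterating and using (LAP) proves (i). ∎

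### 2. The condensate: proof of Theorem 2(ii)

It suffices to treat $D\ge1$. Let $Z_D$ be the left side of (CUT) for $L=2$. Since $\pi_D\le1$, we have $\log Z_D\le-\min\mathcal S+o_P(n)$.

Let $\mathcal U$ be the event $\sum_ja_j^2\mathbf 1\{|a_j|>D\}\le\varepsilon n$. After discarding negligible events, we may assume $\|K^{(2)}\|\le C$ and $|a|^2\le Cn$.

On $\mathcal U$ the set $S=\{j:|a_j|>D\}$ has at most $\varepsilon n$ elements. Replacing the weights in $S$ by arbitrary values in $[-1,1]$ moves $a$ by at most $2\sqrt{\varepsilon n}$. It therefore changes $U$ by at most $C\sqrt\varepsilon\,n$. Average the replacement values over the Gaussian conditioned on $[-1,1]$. This shows that each possible $S$ contributes at most
$$e^{C\sqrt\varepsilon n}\,\mathbb P(|g_1|\le1)^{-\varepsilon n}Z_D .$$
There are at most $e^{C\sqrt\varepsilon n}$ such sets. The posterior probability of $\mathcal U$ is thus at most
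$$e^{C\sqrt\varepsilon n}Z_D/Z+o(1)\le e^{(C\sqrt\varepsilon-c)n+o_P(n)}+o(1).$$
The constant $C$ does not depend on $D$, so one sufficiently small $\varepsilon$ works for every $D$. ∎

### 3. Learning a feature: proof of Theorem 3

In this subsection constants do not depend on $\gamma\ge4$. By rotation invariance, take $e$ to be the first basis vector. Put $\Delta=f-f_\star$, let $\|\Delta\|$ be its $L^2$ norm over inputs, and define
$$\mathcal L(W)=\exp\Big(-\frac1{2\delta^2}\sum_\alpha\big[\Delta(x_\alpha)^2-2\tau\eta_\alpha\Delta(x_\alpha)\big]\Big).$$
Then $\log Z=\log\mathbb E_W\mathcal L-N\tau^2/2\delta^2+o_P(n)$.

**Prior mass.** Let $\Theta$ be the event that, in every layer, the first row of $\sqrt{C_W/n_{\ell-1}}\,W^{(\ell)}$ is within $\gamma^{-1/2}$ of the first basis vector, and the remaining rows form a matrix of norm at most $C$. The volume of a Euclidean ball gives $\mathbb P(\Theta)\ge e^{-Cn\log\gamma}$.

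On $\Theta$ every layer is an odd, $C$-Lipschitz function of $x$. By (T1), the error in each first row changes the first preactivation by at most $C\gamma^{-1/2}$ in $L^2$. Induction over the layers gives $\|\Delta\|^2\le C/\gamma$.

Apply Jensen's inequality under the prior conditioned on $\Theta$. The average of $-\log\mathcal L$ is a sum of $N$ independent terms, each with mean at most $C/\gamma$ and bounded variance. Hence, with probability tending to one,
$$\mathbb E_W\mathcal L\ge e^{-C_1n\log\gamma}.\tag{MASS}$$

**Contraction.** Put $c_0=(\delta^2-\tau^2)/2\delta^4>0$ and $\mathcal R=\mathbb E_x(1-e^{-c_0\Delta^2})$. For fixed weights,
$$\mathbb E_{\rm data}\mathcal L=(1-\mathcal R)^N .$$
Let $\mathcal B$ be the set of weights for which $\mathcal R>4C_1\log\gamma/\gamma$ or some $\|W^{(\ell)}\|>C_2\sqrt{n\log\gamma}$. Choose $C_2$ so that the latter event has prior probability at most $e^{-4C_1n\log\gamma}$. Prior moments of $\|\Delta\|$ are bounded, so Cauchy–Schwarz gives
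$$\mathbb E_{\rm data}\mathbb E_W\big[(1+\|\Delta\|^2)\,\mathcal L;\ \mathcal B\big]\le Ce^{-2C_1n\log\gamma}.$$
By Markov's inequality and (MASS), the set $\mathcal B$ contributes $o_P(1)$ to the posterior mean of $\|\Delta\|^2$.

Outside $\mathcal B$, the function $\Delta$ is odd with Lipschitz constant at most $C(\log\gamma)^{L/2}$. Cauchy–Schwarz and (T1) yield
$$\|\Delta\|^4\le\mathbb E_x\min(\Delta^2,1)\;\mathbb E_x(\Delta^2+\Delta^4)\le C\,\mathcal R\,(\log\gamma)^{2L}.$$
The squared error of $\bar f$ is at most the posterior mean of $\|\Delta\|^2$, so the first assertion follows.

**The evidence gap.** Let $y_\perp$ be the component of $y$ orthogonal to the columns of $X$. Projecting out the first column leaves a vector of squared norm $N(\tau^2+\omega^2)+o_P(n)$. The other columns are independent of $y$ and of the first column, and they are rotation invariant. Therefore
$$|y_\perp|^2=(N-n_0)(\tau^2+\omega^2)+o_P(n).$$
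Put $s=|y_\perp|^2/(N\delta^2)$ and $b=B_1/\delta^2\ge0$. Since $K_q=A_1K^{(1)}+B_1I$, every $q$ satisfies
$$\mathcal S(q)\ge\frac N2\Big[\log(1+b)+\frac s{1+b}\Big]\ge\frac N2\min(s,1).$$
Because $\omega>0$ and $\tau<\delta$, for large $\gamma$ the quantity $\min(s,1)$ exceeds $\tau^2/\delta^2$ by a positive constant. Together with (MASS), this gives
$$\log Z+\min\mathcal S\ge 2cN-C_1n\log\gamma-o_P(n)$$
for some $c>0$. The right side exceeds $cN$ with probability tending to one once $\gamma$ is large. ∎
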